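# Tight Guarantees for Epsilon-Greedy Reinforcement Learning: Separating Coverage from Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-iteration with myopic exploration learns quickly when the data gathered around a bad policy covers a better one. Suppose the better policy gains $\Delta$ in return and is covered with coefficient $c$. Dann et al. (2022) bound the number of bad episodes by $\widetilde O(H^2\beta\,cd/\Delta^2)$, where $H$ is the horizon, $d$ the Bellman Eluder dimension and $\beta$ the log covering number of the function class. For the same algorithm, we replace the product $cd$ by $c\min\{d,1/\Delta\}+bd$. Here $b\le c$ measures how well exploration covers the greedy policy itself, and $b\le2$ for $\varepsilon$-greedy with $\varepsilon\le 1/(2H)$. We prove a lower bound for the algorithm that matches in all six parameters, up to a universal constant. In tabular MDPs we remove the dimension factor for every $\Delta$, improving $\widetilde O(H^2S^2A^2/\alpha^2)$ to $\widetilde O(H^2SA/\alpha^2)$, where $\alpha$ is the myopic exploration gap. We also obtain regret bounds for decaying $\varepsilon$ whose leading term does not involve $d$.

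## 1 Introduction

Many reinforcement learning (RL) systems fit a value function by regression and explore by adding noise to its greedy policy. Such myopic exploration can take exponentially long, but it needs no computation beyond regression. Dann et al. (2022) explained when it works through the *myopic exploration gap* $\alpha=\Delta/\sqrt c$. They showed that value functions with gap at least $\alpha$ are selected in at most $\widetilde O(H^2d\beta/\alpha^2)$ episodes.

This bound multiplies two large quantities. The coverage coefficient $c$ is of order $(A/\varepsilon)^k$ when an improvement takes $k$ random actions, and the dimension $d$ can be as large as the state space. Their lower bound of $\Omega(S/\alpha^2)$ for tabular MDPs does not justify the product. In that setting $\beta$ already grows with $S$, so the upper bound is quadratic in $S$. This leaves the following question:

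> *Must a myopic learner pay for poor coverage once for every dimension of the problem?*

We show that it pays at most once for every level of return that it climbs. Our contributions are the following.

- **Upper bound.** The number of bad episodes is $O\big(H^2\beta\,(c\min\{d,1/\Delta\}+bd)/\Delta^2\big)$ (Theorem 1). This implies the main theorem of Dann et al. and improves it by a factor of up to $d$.
- **Matching lower bound.** The bound is attained by $\varepsilon$-greedy, jointly in $H,\beta,d,c,b$ and $\Delta$ (Theorem 2).
- **Tabular MDPs.** The squared gaps of the selected functions sum to $\widetilde O(H^2SA)$ (Theorem 3). This closes the gap in $S$ between the two earlier bounds.
- **Regret.** With decaying $\varepsilon$ and a coverage condition, $d$ appears only in a lower-order $\sqrt T$ term (Theorem 4).

## 2 Preliminaries

**Episodic MDP.** We use the setting of Dann et al. (2022). An episode starts at a fixed state $x_1$ and lasts $H$ steps. At step $h$ the agent takes action $a_h$, receives $r_h\sim R_h(x_h,a_h)$ and moves to $x_{h+1}\sim P_h(x_h,a_h)$. Rewards are nonnegative and sum to at most $1$ almost surely. A policy $\pi$ has expected return $J(\pi)$ and occupancy measures $\mu_h^\pi$. The optimal return is $J^\star$.

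**Value function class.** Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ consist of $[0,1]$-valued functions of states and actions, with $f_{H+1}=0$. The greedy policy of $f$ is $\pi^f$, with ties resolved by a fixed order on actions, and $\Pi_{\mathcal F}=\{\pi^f:f\in\mathcal F\}$. Define
$$(\mathcal T_hf_{h+1})(x,a)=\mathbb E\big[r_h+\max_{a'}f_{h+1}(x_{h+1},a')\mid x_h=x,a_h=a\big],\qquad \mathcal E_hf=f_h-\mathcal T_hf_{h+1}.$$
Inside expectations, the residual $\mathcal E_hf$ is evaluated at $(x_h,a_h)$.

**Assumption 1 (Realizability and completeness).** For all $h$, $Q_h^\star\in\mathcal F_h$ and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$.

For $T$ episodes and failure probability $\delta$, let $\bar N$ be the sum over $h$ of the $\ell_\infty$ covering numbers of $\mathcal F_h$ at radius $1/T$, with centers in $\mathcal F_h$. Put
$$\beta=40+18\ln(\bar N/\delta).$$
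For finite $\mathcal F$ one may take $\bar N=\sum_h|\mathcal F_h|$. Theorems 1 and 4 then hold for all $T$ simultaneously.

**Bellman Eluder dimension** (Jin et al., 2021). Policies $\pi_1,\dots,\pi_n$ are $u$-independent at step $h$ for $\mathcal F'\subseteq\mathcal F$ if, for each $j$, some $f\in\mathcal F'$ satisfies
$$\sum_{i<j}(\mathbb E_{\pi_i}\mathcal E_hf)^2\le u^2\quad\text{and}\quad|\mathbb E_{\pi_j}\mathcal E_hf|>u .$$
The dimension $\dim_{\rm BE}(\mathcal F',\Pi_{\mathcal F},\omega)$ is the greatest length of such a sequence in $\Pi_{\mathcal F}$, over all $h$ and $u\ge\omega$.

## 3 RL with Myopic Exploration

We study the algorithm of Dann et al. (2022), and additionally allow its exploration mapping to vary with the episode.

> **Algorithm 1.** In each episode $t=1,2,\dots$:
> 1. For $h=H,\dots,1$, let $\widehat f_{t,h}$ minimize $\sum\big(f(x,a)-r-\max_{a'}\widehat f_{t,h+1}(x',a')\big)^2$ over $f\in\mathcal F_h$. The sum runs over all transitions $(x,a,r,x')$ observed so far at step $h$.
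> 2. Play one episode with the policy $\nu_t=\mathsf{expl}_t(\widehat f_t)$.

For $\varepsilon$-greedy, $\mathsf{expl}_t(f)$ follows $\pi^f$, except that at each step it draws a uniform action with probability $\varepsilon$. We write
$$\pi_t=\pi^{\widehat f_t},\qquad \widehat J_t=\max_a\widehat f_{t,1}(x_1,a),\qquad M_T(\mathcal F')=\big|\{t\le T:\widehat f_t\in\mathcal F'\}\big|.$$
Thus $\widehat J_t$ is the return that the algorithm predicts for itself.

## 4 Components of the Myopic Exploration Gap

For a fixed mapping $\mathsf{expl}$, the gap $\alpha(f)$ of Dann et al. is the largest value of $(J(\pi')-J(\pi^f))/\sqrt c$ over $\pi'\in\Pi_{\mathcal F}$ and $c\ge1$ such that
$$\mathbb E_\pi(\mathcal E_hg)^2\le c\,\mathbb E_{\mathsf{expl}(f)}(\mathcal E_hg)^2\qquad\text{for all }g\in\mathcal F,\ h\in[H],\ \pi\in\{\pi',\pi^f\}.\tag{1}$$
The radius $c(f)$ is the smallest maximizing $c$. As in their work, we take the maximum to be attained. The gap is zero if (1) is infeasible. In the tabular form of their definition, (1) is replaced by $\mu_h^\pi\le c\,\mu_h^{\mathsf{expl}(f)}$.

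The gap merges three quantities: the gain in return, the coverage of $\pi'$ and the coverage of $\pi^f$. We keep them apart.

**Definition 1.** A policy $\nu$ *$c$-covers* $\pi$ if $(\mathbb E_\pi\mathcal E_hg)^2\le c\,\mathbb E_\nu(\mathcal E_hg)^2$ for all $g\in\mathcal F$ and all $h$.

Let $\Delta\in(0,1]$ and $b,c\ge1$. A set $\mathcal F'\subseteq\mathcal F$ is *$(\Delta,c,b)$-improvable* if, for all $f\in\mathcal F'$ and $t\le T$, the policy $\mathsf{expl}_t(f)$

- $b$-covers $\pi^f$, and
- $c$-covers a *witness* $\pi'\in\Pi_{\mathcal F}$ with $J(\pi')\ge J(\pi^f)+\Delta$.

By Jensen's inequality, (1) implies both covering conditions with $b=c$. Usually $b$ is far smaller. An $\varepsilon$-greedy policy follows $\pi^f$ for a whole episode with probability at least $(1-\varepsilon)^H$, so $b=2$ suffices in every MDP when $\varepsilon\le1/(2H)$.

## 5 Theoretical Guarantees

For an improvable set, define its number of *return levels* as
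$$\ell=1+\frac1\Delta\sup_{f,g\in\mathcal F'}\big(J(\pi^f)-J(\pi^g)\big).$$
These returns lie in $[0,1-\Delta]$, so $\ell\le1/\Delta$.

**Theorem 1 (Sample complexity upper bound).** *Under Assumption 1, with probability at least $1-\delta$, every $(\Delta,c,b)$-improvable set $\mathcal F'$ satisfies*
$$M_T(\mathcal F')\le 288\,H^2\beta\;\frac{c\min\{d,\ell\}+bd}{\Delta^2},$$
*where $d=\max\{1,\dim_{\rm BE}(\mathcal F',\Pi_{\mathcal F},T^{-1/2})\}$. The event does not depend on $\mathcal F',\Delta,c,b$. With $\ell$ in place of $\min\{d,\ell\}$, the witnesses may be arbitrary policies.*

The next statement expresses this through the original gap.

**Corollary 1.** *Fix $\mathsf{expl}$ and any $\mathcal F'\subseteq\mathcal F$. With extrema taken over $\mathcal F'$, let*
$$\alpha=\inf\alpha(f)>0,\qquad \bar c=\sup c(f),\qquad \Delta=\inf\alpha(f)\sqrt{c(f)}.$$
*Let $b\in[1,\bar c]$ be such that $\mathsf{expl}(f)$ $b$-covers $\pi^f$ for all $f\in\mathcal F'$. On the event of Theorem 1,*
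$$M_T(\mathcal F')=O\left(H^2\beta\,\min\left\{\frac{d\ln(e\bar c)}{\alpha^2},\ \ \frac1{\Delta\alpha^2}+\frac{bd}{\Delta^2}\right\}\right).$$

The first entry of the minimum is Theorem 1 of Dann et al. In the second entry, the term containing $\alpha$ has no dimension factor.

For example, take $\varepsilon\le1/(2H)$, a constant gain $\Delta$ and $c=(A/\varepsilon)^k$. The earlier bound is $\widetilde O(H^2\beta\,d\,(A/\varepsilon)^k)$, and ours is $O(H^2\beta\,(d+(A/\varepsilon)^k))$. In general we save a factor of order $\min\{d\Delta,\,c/b\}$ whenever this quantity exceeds one.

### 5.1 Lower Bound

No further saving is possible for Algorithm 1 in terms of these parameters.

**Theorem 2 (Sample complexity lower bound).** *There is a universal constant $C_0$ with the following property. Take integers $H\ge10$, $d\ge3$, $p\ge2$, reals $\Delta\in(0,1/40]$, $\varepsilon\in(0,1)$, and an integer $N\ge(Hd/\Delta)^{C_0}$. Put*
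$$b=\frac2{1-\varepsilon},\qquad c=\frac p{\varepsilon(1-\varepsilon)}.$$
*There are a finite MDP, a class $\mathcal F$ satisfying Assumption 1, a subset $\mathcal F'$ and a fixed rule for breaking regression ties such that:*

*(a) $\sum_h|\mathcal F_h|\le N^2$, and $\dim_{\rm BE}(\mathcal F,\Pi_{\mathcal F},\omega)\le d$ for all $\omega>0$;*

*(b) for $\varepsilon$-greedy, $\mathcal F'$ is $(\Delta,c,b)$-improvable and $\alpha(f)\ge\Delta/\sqrt c$ on $\mathcal F'$;*

*(c) for all large enough $T$, with probability at least $1/2$, Algorithm 1 with $\varepsilon$-greedy has*
$$M_T(\mathcal F')=\Omega\left(H^2\ln N\;\frac{c\min\{d,1/\Delta\}+bd}{\Delta^2}\right).$$

The hidden constant is universal. As $\varepsilon$ and $p$ vary, we obtain every pair $1\le b\le c$ up to constant factors. The construction uses large state and action sets, and its tie rule gives value zero to untried initial actions. Like the earlier lower bound, the theorem concerns Algorithm 1 and not all learners.

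### 5.2 Tabular MDPs

The hard instance relies on a function class that ties its errors at different states together. Tables do not do this, and for them we can drop both the factor $\min\{d,\ell\}$ and the term $bd$.

**Theorem 3 (Tabular upper bound).** *Run Algorithm 1 with the tabular class on an MDP with $S$ states and $A$ actions, giving value zero to untried pairs. Let $\alpha_t$ be the tabular gap of $\widehat f_t$ under $\mathsf{expl}_t$, and let $\iota=\ln(3HSAT/\delta)$. With probability at least $1-\delta$,*
$$\sum_{t\le T}\alpha_t^2=O(H^2SA\,\iota^5).$$
*If a pair with $n\ge1$ samples is instead fitted on its first $2^{\lfloor\log_2n\rfloor}$ samples, the bound is $O(HSA\,\iota^3)$.*

Hence the unmodified algorithm selects functions of gap at least $\alpha$ only $\widetilde O(H^2SA/\alpha^2)$ times. This saves a factor $SA$ over the earlier upper bound. It matches the $\Omega(S/\alpha^2)$ lower bound of Dann et al. in $S$ and $\alpha$.

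### 5.3 Regret Bound for $\varepsilon$-Greedy RL

Let $\operatorname{Reg}(T)=\sum_{t\le T}(J^\star-J(\nu_t))$.

**Theorem 4 (Regret with decaying $\varepsilon$).** *Let Assumption 1 hold, and let $\kappa\in(0,1]$ and $D,k\ge1$. Suppose that for all $f\in\mathcal F$ and $0<\varepsilon\le1/(2H)$, the $\varepsilon$-greedy policy of $f$ $(D\varepsilon^{-k})$-covers a policy $\pi'$ with*
$$J(\pi')-J(\pi^f)\ge\kappa\,(J^\star-J(\pi^f)).$$
*Use $\varepsilon_t=\min\{1/(2H),\,(D\beta/(\kappa^3t))^{1/(k+2)}\}$, and let $d$ be as in Theorem 1 for $\mathcal F'=\mathcal F$. With probability at least $1-\delta$,*
$$\operatorname{Reg}(T)=O\Big(H\,(D\beta/\kappa^3)^{\frac1{k+2}}\,T^{\frac{k+1}{k+2}}+\frac H\kappa\sqrt{d\beta T}\Big).$$

For $D=A^k$ and constant $\kappa$, the leading term is smaller than that of Dann et al. (Theorem 3) by a factor $(kHd)^{1/(k+2)}$. Our hypothesis controls gain and coverage separately, whereas theirs controls only the gap. The schedule does not use $d$, and for finite classes it does not use $T$.

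### 5.4 Proof Sketch of Theorem 1

In a bad episode, the prediction $\widehat J_t$ is either well above the greedy policy's return or well below the witness's return. Overestimates show up on the greedy policy's own trajectories. An Eluder argument therefore counts them at a cost proportional to $bd$, in which $c$ plays no part.

Underestimates can be counted without any dimension. Once about $cH^2\beta/\Delta^2$ episodes have covered witnesses of return at least $v$, every later prediction exceeds $v-\Delta/3$. This holds even if those witnesses are all different. Each return level is therefore paid for once, although the returns $J(\pi_t)$ need not increase.

## 6 Related Work

The closest work is Dann et al. (2022), whose setting, algorithm and gap we use. They suggest tabular MDPs and decaying exploration as directions for further study. Xu et al. (2024) extend the gap to multitask RL, and their bound retains the product $d\beta/\alpha^2$. Liu and Brunskill (2018) and Laidlaw et al. (2023) study random exploration through covering length and effective horizon, respectively, for other algorithms.

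Song et al. (2023) analyze fitted Q-iteration with both offline and online data. They split suboptimality at the predicted return and control the comparator's side without a dimension. We borrow that split, as well as their use of mean residuals to define coverage. Their comparator is fixed and is covered by a dataset supplied in advance. Our witnesses change with the iterate, and the data covering them arrives only during bad episodes. Counting $1/\Delta$ improvements is familiar from conservative policy iteration (Kakade and Langford, 2002), where the algorithm enforces monotone returns.

Theorem 3 builds on the count *profiles* that Zhang et al. (2024) introduced for algorithms with doubling updates, and on total variance arguments (Azar et al., 2013). To handle updates after every episode, we chain over profiles of increasing precision.

Theorem 2 exploits the sensitivity of least squares to uneven noise, a phenomenon used by Foster and Krishnamurthy (2021) in contextual bandits. Xi and Xie (2026) also use uneven variances, to prove an $H^2$ lower bound for offline RL. They state a residual-dependent total variance inequality similar to the one in Appendix C.

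## 7 Conclusion and Future Work

We determined, up to a universal constant, how often fitted Q-iteration with myopic exploration can select improvable value functions in the worst case. Poor coverage is paid for at most once per return level. In tabular MDPs the cost is linear in the number of states for every gain. The optimal dependence on $H$ and $A$ in the tabular case remains open. It is also open whether another regression-based myopic algorithm can avoid the factor $\min\{d,1/\Delta\}$ for general classes.

## A Proof of Sample Complexity Lower Bound

We build two instances, indexed by $s\in\{+1,-1\}$. The first forces the term $c\min\{d,1/\Delta\}$ and the second forces the term $bd$. The instance with the larger term proves Theorem 2.

**Parameters.** Let $L=H-2\ge8$.

- For $s=+1$, put $K=\min\{\lfloor(d-1)/2\rfloor,\lfloor1/(6\Delta)\rfloor\}$ and $v_k=1/4+2k\Delta$.
- For $s=-1$, put $K=\lfloor(d-1)/2\rfloor$ and $v_k=1/2$.

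For $k\in[K]$, let $\mu_k=v_k+s\Delta\in[1/4,3/4]$. Set
$$\theta=\frac{6\Delta L}{(L-1)(L-2)}\le\frac{10\Delta}L,\qquad \eta=\theta\sqrt L\le4\Delta .$$
This choice gives $\frac\theta L\sum_{m=1}^L(m-2)_+=3\Delta$.

**The MDP.** Actions matter only through their *type*. To "end" means to enter a sink with zero reward. Unspecified rewards are zero.

- At step 1, an action of type $0$ pays $1/8$ and ends. Type $k\in[K]$ leads to *gate* $k$ and makes up a fraction $\rho^k$ of the actions. The rational number $0<\rho\le\min\{1/2,1-\varepsilon\}$ is chosen below.
- At gate $k$, a *safe* action pays $v_k$ and ends, while a *risky* action enters *track* $k$. The better type (risky if $s=+1$, safe if $s=-1$) makes up a fraction $1/p$ of the actions.
- On entering track $k$, a length $m$ is drawn uniformly from $[L]$. Call step $j+2$ *depth* $j$. At depths $j<m$ the state is $(k,m)$. At depth $m$ it is $(k,m,z)$, with $z$ uniform on $\{\pm1\}^N$. There the agent receives $\mu_k+\xi/4$, for an independent uniform sign $\xi$, and ends. Actions on a track have no effect.

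All fractions are rational, so a finite action set realizes them.

**The function class.** At depth $j$, the class $\mathcal F_{j+2}$ contains two kinds of functions for each $k\in[K]$. Each equals $Q^\star$ wherever no other value is given.

- The *plain* function $g_j^{k,\tau}$, for $j<\tau\le L+1$, has value $\mu_k-s\theta(m-1-\tau)_+$ at the states $(k,m)$ with $m>j$.
- The *decoy* $\tilde g_j^{k,i}$, for $i\in[N]$, follows the same formula with $\tau=j$. In addition, it has value $\mu_k+\eta z_i$ at $(k,j,z)$.

All values lie in $[0,1]$, since $10\Delta\le1/4$. The Bellman operator maps $g_{j+1}^{k,\tau}$ to $g_j^{k,\tau}$. It maps $\tilde g_{j+1}^{k,i}$ to $g_j^{k,j+1}$, because $\mathbb Ez_i=0$. Also $g_j^{k,L+1}=Q^\star_{j+2}$.

Let $\mathcal F_2=\mathcal T_2\mathcal F_3$. Each member differs from $Q_2^\star$ at most in the risky value of one gate $k$. That value is $\mu_k-sB$ with $B\in[0,3\Delta]$, and $B=3\Delta$ occurs for every $k$.

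Let $\mathcal F_1$ consist of the functions in $\mathcal T_1\mathcal F_2$ with the values of all types above a cutoff $l\in\{0,\dots,K\}$ replaced by zero. Assumption 1 holds. Regression ties at step 1 go to the smallest cutoff, and all other ties are arbitrary.

**Parts (a) and (b).** We have $|\mathcal F_{j+2}|\le K(N+L)$, $|\mathcal F_2|\le K(L+1)$ and $|\mathcal F_1|\le(K+1)|\mathcal F_2|$. The total is at most $N^2$ when $C_0$ is large.

Residuals depend on actions only through their types. Greedy policies induce at most $2K+1$ laws of states and types, and an independent sequence cannot repeat a law. So the dimension is at most $2K+1\le d$.

Let $\mathcal F'$ contain those $f$ whose greedy policy goes to a gate and takes the worse type there. The witness goes to the same gate and takes the better type. It gains $\Delta$ and is greedy for $(f_1,Q_2^\star,\dots,Q_H^\star)$.

The $\varepsilon$-greedy policy picks the same two types as $\pi^f$ with probability at least $(1-\varepsilon)/2=1/b$. It picks those of the witness with probability at least $(1-\varepsilon)\varepsilon/p=1/c$. This gives both covering conditions and, since $b\le c$, also (1).

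**A good event.** Draw in advance the i.i.d. outcomes $(m,z,\xi)$ of the successive visits to each track. Let $u_{k,j}(n)$ count the visits of length $j$ among the first $n$ visits to track $k$. Let $S_{k,j,i}(u)$ be the sum of $z_i\xi$ over the first $u$ visits of length $j$. For fixed $k$ and $j$, these are $N$ independent simple random walks. Put
$$u_0=\frac{\ln N}{144\eta^2},\qquad n_0=\lfloor Lu_0/2\rfloor=\Theta(L^2\ln N/\Delta^2).$$
Each of the following four events has probability at least $19/20$.

**(E1)** *For all $k,j$ and $n\ge n_1$, we have $|u_{k,j}(n)-n/L|\le n/(10L)$.*

Each case fails with probability at most $2e^{-n/(300L)}$ by the Chernoff bound. So an integer $n_1=O(L\ln(KL))$ suffices. For large $C_0$ we have $n_0\ge2n_1$.

**(E2)** *For all $k,j$ and $1\le u\le u_0$, we have $\max_iS_{k,j,i}(u)>6\eta u$.*

Let $w$ be the least integer above $6\eta u$ with the parity of $u$. Then $w\le6\eta u+2$, and $w\le u$ because $6\eta<1$. Use the standard bounds $\Pr(\mathrm{Bin}(u,\frac12)=uq)\ge e^{-u\,\mathrm{kl}(q,1/2)}/(u+1)$ and $\mathrm{kl}(q,\frac12)\le(2q-1)^2$. They give
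$$\Pr(S_{k,j,i}(u)=w)\ge\frac{e^{-w^2/u}}{u+1}\ge\frac{e^{-72\eta^2u-8}}{u+1}\ge\frac{e^{-8}}{(u_0+1)\sqrt N}.$$
So (E2) fails with probability at most $KLu_0\exp(-e^{-8}\sqrt N/(u_0+1))$, which is below $1/20$ for large $C_0$.

**(E3)** *For all $k,j,i$ and $u\ge0.9\,n_2/L$, we have $S_{k,j,i}(u)\le2\eta u$.*

The strong law of large numbers provides such an integer $n_2>n_0$. It does not depend on $\rho$.

**(E4)** *For each $k$, random actions at both steps 1 and 2 lead into track $k$ at least $n_2$ times before a random action first leads to a gate above $k$.*

These disjoint events depend only on the exploration randomness. Their probabilities per episode are at least $\varepsilon^2\rho^k/p$ and at most $2\varepsilon\rho^{k+1}$, respectively. So (E4) fails with probability at most $2Kn_2p\rho/\varepsilon$. Choose $\rho$ to make this at most $1/20$.

**Behavior of the algorithm.** Assume (E1)–(E4). We show by induction that the visited gates always form an initial segment. If they do, the step-1 fit matches its deterministic targets at those gates, and by the tie rule it is zero at the others. Type $0$ has value $1/8$, so the greedy action never opens a new gate. Random actions open the gates in order, by (E4).

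*Claim.* If track $k$ has $n\in[n_1,n_0]$ visits at the start of episode $t$, then $\pi_t$ goes to gate $k$ and takes the worse type.

At such a time, (E4) implies that every earlier track has at least $n_2$ visits and that later gates are unvisited. We first show, by backward induction, that the fit at every depth $j$ is a decoy of track $k$.

By the induction hypothesis, or trivially if $j=L$, the backup of the next fit is $g=g_j^{k,j+1}$. The samples at depth $j$ on any track $l$ are of three kinds.

- At $(l,m)$ with $m\ge j+2$, the target is deterministic and equals the value of $g$.
- At $(l,j+1)$, all functions in the class agree.
- At $(l,j,z)$, all plain functions agree. On these samples the decoy $\tilde g_j^{l,i}$ has total excess loss $u\eta^2-\eta S_{l,j,i}(u)/2$ relative to $g$, where $u$ is their number.

So no plain function has smaller loss than $g$. By (E1) and (E3), neither does a decoy of an earlier track. Decoys of later tracks have no samples from which to gain.

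A decoy of track $k$ differs from $g$ by $\theta$ on samples of the first kind on track $k$. By (E1), $1\le u\le u_0$ and $n\theta^2\le2u\eta^2$. Its excess loss is therefore at most
$$3u\eta^2-\eta S_{k,j,i}(u)/2,$$
which is negative for some $i$ by (E2). This completes the induction.

At step 2, the risky targets at gate $k$ average to $\mu_k-s\bar B$, where (E1) gives
$$\bar B\ge0.9\cdot3\Delta-1.1\,\eta/L>2\Delta .$$
All other step-2 samples are fitted exactly by the function with $B=3\Delta$ at gate $k$. Hence the minimizer's bias $B$ at gate $k$ satisfies $|B-\bar B|\le|3\Delta-\bar B|$. This forces $B>\Delta$, and so the minimizer equals $Q_2^\star$ at every other gate.

The fitted risky value at gate $k$ is $v_k+s(\Delta-B)$, so the worse type is greedy. If $s=+1$, gate $k$ has fitted value $v_k$ and each earlier gate $l$ has $v_l+\Delta<v_k$. If $s=-1$, gate $k$ has fitted value above $1/2$ and earlier gates have $1/2$. This proves the claim.

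**Counting episodes.** Call an episode *charged* if $\widehat f_t\in\mathcal F'$ and the agent enters the track behind the greedy gate. By the claim and (E4), at least $G=Kn_0/2$ episodes are eventually charged.

Given the past and $\widehat f_t\in\mathcal F'$, the greedy gate is reached with probability at most $2(1-\varepsilon)=4/b$. If $s=+1$, its track is then entered with probability $\varepsilon/p$. So the episode is charged with probability at most $4/R$, where $R=c$ for $s=+1$ and $R=b$ for $s=-1$.

Among the first $\lfloor RG/40\rfloor$ episodes with $\widehat f_t\in\mathcal F'$, the expected number charged is at most $G/10$. By Markov's inequality, fewer than $G$ of them are charged with probability at least $0.9$. Therefore, with probability at least $0.7$,
$$\lim_{T\to\infty}M_T(\mathcal F')\ge RG/40=\Omega(RKH^2\ln N/\Delta^2).$$
Since $M_T$ increases with $T$, part (c) follows. ∎

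## B Proofs for Sample Complexity and Regret Upper Bounds

We use three standard facts, Lemmas 2–4, which are proved in Appendix D. Throughout this appendix we work on the event of Lemma 3:
$$\sum_{\tau<t}\mathbb E_{\nu_\tau}(\mathcal E_h\widehat f_t)^2\le\beta\qquad\text{for all }t\le T,\ h\in[H].\tag{2}$$

**Lemma 1 (Past witnesses bound the prediction).** *Let $t\le T$ and $I\subseteq[t-1]$. If $\nu_\tau$ $c$-covers a policy $\pi'_\tau$ for each $\tau\in I$, then*
$$\sum_{\tau\in I}\big(J(\pi'_\tau)-\widehat J_t\big)_+^2\le cH^2\beta.$$

*Proof.* By Lemma 2, Cauchy–Schwarz and coverage,
$$\big(J(\pi'_\tau)-\widehat J_t\big)_+^2\le H\sum_h(\mathbb E_{\pi'_\tau}\mathcal E_h\widehat f_t)^2\le cH\sum_h\mathbb E_{\nu_\tau}(\mathcal E_h\widehat f_t)^2.$$
Sum over $\tau$ and apply (2). ∎

**Proof of Theorem 1.** Put $\omega=\Delta/(6H)$. We may assume $\omega\ge T^{-1/2}$, since otherwise the claimed bound exceeds $T$. For each episode with $\widehat f_t\in\mathcal F'$, let $\pi'_t$ be its witness. Let $\mathcal O$ contain those of these episodes in which $\widehat J_t>J(\pi_t)+\Delta/3$, and let $\mathcal U$ contain the rest.

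*Overestimates.* For $t\in\mathcal O$, Lemma 2 gives $\sum_h|\mathbb E_{\pi_t}\mathcal E_h\widehat f_t|\ge\Delta/3$. By $b$-coverage and (2),
$$\sum_{\tau\in\mathcal O,\,\tau<t}(\mathbb E_{\pi_\tau}\mathcal E_h\widehat f_t)^2\le b\beta.$$
Applying Lemma 4 at each step gives
$$|\mathcal O|\,\Delta/3\le H\big(|\mathcal O|\,\omega+\sqrt{8b\beta d|\mathcal O|}\big).$$
Hence $|\mathcal O|\le288H^2\beta\,bd/\Delta^2$.

*Underestimates, counted by levels.* Divide the range of $J(\pi^f)$ over $\mathcal F'$ into at most $3\ell$ intervals of length $\Delta/3$. Suppose $n\ge1$ episodes of $\mathcal U$ have their greedy return in one interval, and let $t$ be the last of them. Each earlier one, $\tau$, satisfies
$$J(\pi'_\tau)-\widehat J_t\ge\big(J(\pi_\tau)+\Delta\big)-\big(J(\pi_t)+\Delta/3\big)\ge\Delta/3.$$
Lemma 1 gives $(n-1)\Delta^2/9\le cH^2\beta$. Summing over intervals yields $|\mathcal U|\le30H^2\beta\,c\ell/\Delta^2$. So far we have not used $\pi_t'\in\Pi_{\mathcal F}$.

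*Underestimates, counted by dimension.* For $t\in\mathcal U$, Lemma 2 gives
$$\sum_h|\mathbb E_{\pi'_t}\mathcal E_h\widehat f_t|\ge J(\pi'_t)-\widehat J_t\ge\Delta/3.$$
The argument used for $\mathcal O$, with $(\pi'_t,c)$ in place of $(\pi_t,b)$, yields $|\mathcal U|\le288H^2\beta\,cd/\Delta^2$.

Adding the bound on $|\mathcal O|$ to the smaller bound on $|\mathcal U|$ completes the proof. ∎

**Proof of Corollary 1.** Passing to a subset of $\mathcal F'$ does not increase $d$. The functions with $2^j\le c(f)<2^{j+1}$ form a $(2^{j/2}\alpha,2^{j+1},2^{j+1})$-improvable set. By Theorem 1 it is selected $O(H^2\beta d/\alpha^2)$ times. There are $O(\ln(e\bar c))$ nonempty such sets, which gives the first entry of the minimum.

The functions with $2^j\Delta\le\alpha(f)\sqrt{c(f)}<2^{j+1}\Delta$ form a $(2^j\Delta,\,4^{j+1}\Delta^2/\alpha^2,\,b)$-improvable set. It is selected at most
$$288H^2\beta\left(\frac4{2^j\Delta\alpha^2}+\frac{bd}{4^j\Delta^2}\right)$$
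times. Summing over $j\ge0$ gives the second entry. ∎

**Proof of Theorem 4.** If $\varepsilon_T=1/(2H)$, the claimed bound is at least of order $T$. So assume otherwise, and put $c=D\varepsilon_T^{-k}$.

The schedule is nonincreasing. Hence $\{f:\lambda<J^\star-J(\pi^f)\le2\lambda\}$ is $(\kappa\lambda,c,2)$-improvable with arbitrary witnesses, and it has $\ell\le2/\kappa$. By Theorem 1 it is selected at most $Z/\lambda^2$ times, where
$$Z=576H^2\beta\,(c/\kappa^3+d/\kappa^2).$$
Sum over $\lambda=2^j\lambda_0$ for $j\ge0$, with $\lambda_0=2\sqrt{Z/T}$. This gives
$$\sum_{t\le T}(J^\star-J(\pi_t))\le T\lambda_0+4Z/\lambda_0=4\sqrt{ZT}.$$
Random actions cost at most $H\sum_t\varepsilon_t\le2HT\varepsilon_T$ more. Finally, $H\sqrt{\beta cT/\kappa^3}=HT\varepsilon_T$, which is the leading term in the statement. ∎

## C Proof of the Tabular Bound

We may assume $T\ge2$. Let $z=(h,x,a)$ range over the $Z\le HSA$ reachable triples. For each $z$, draw in advance an i.i.d. stack of outcomes $(r,x')$, to be revealed on successive visits. Write $P_z$ for expectation over one outcome and $\widehat P_{z,m}$ for the average over the first $m$ outcomes, with $\widehat P_{z,0}=0$.

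For a vector $n$ of counts, define $V_{H+1}[n]=0$ and
$$V_h[n](x)=\max_a\widehat P_{z,n(z)}\big(r+V_{h+1}[n](x')\big).$$
Almost surely every path of the empirical model is feasible in the true one, so $V[n]\in[0,1]$. If $n_t$ holds the counts before episode $t$, then $\widehat f_{t,h}(x,a)=\widehat P_{z,n_t(z)}(r+V_{h+1}[n_t])$.

**Rounding the counts.** Let $I=\lceil\log_2T\rceil$ and $\gamma_i=2^{-i}/H$ for $0\le i\le I$. Obtain $n_t^i$ by rounding each entry of $n_t$ down to the grid $\{0\}\cup\{\lceil(1+\gamma_i)^j\rceil:j\ge0\}$.

Positive counts shrink by a factor less than $1+\gamma_i$. Thus $n_t^I=n_t$, and rounding changes the average of a $[0,2]$-valued function by at most $2\gamma_i$. Writing $V^i_t=V[n_t^i]$, backward induction gives $\|V_t^i-V[n_t]\|_\infty\le2H\gamma_i$. For outcomes at step $h$, define
$$y_t^0=r+V^0_{t,h+1}(x'),\qquad y_t^i=V^i_{t,h+1}(x')-V^{i-1}_{t,h+1}(x')\quad(i\ge1).$$
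Then $|y_t^i|\le\sigma_i:=6\cdot2^{-i}$ and $\sum_iy_t^i=r+V_{h+1}[n_t](x')$.

**Concentration over profiles.** The *profile* $(n_t^i)_{t\le T}$ is determined by the time at which each count reaches each of $O(\iota/\gamma_i)$ grid points. So there are at most $\exp(O(2^iHZ\iota^2))$ possible pairs of profiles at precisions $i$ and $i-1$.

Fix a deterministic such pair, or a single profile if $i=0$. The functions $y_t^i$ at step $h$ then depend only on the stacks of later steps. Let $\Lambda_z^i$ be the least $\lambda\ge0$ such that, for all $t,m\in[T]$,
$$|(\widehat P_{z,m}-P_z)y_t^i|\le\sqrt{2\operatorname{Var}_z(y_t^i)\,\lambda/m}+2\sigma_i\lambda/m.\tag{3}$$
Given the later stacks, the variables $\Lambda_z^i$ of step $h$ are independent. By Bernstein's inequality, $\Lambda_z^i>\lambda$ has conditional probability at most $2T^2e^{-\lambda}$. So the conditional mean of $e^{\Lambda_z^i/2}$ is at most $3T$. Integrating out steps $1,2,\dots,H$ in that order gives
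$$\mathbb E\exp\Big(\frac12\sum_z\Lambda_z^i\Big)\le(3T)^Z.$$
Apply Markov's inequality and a union bound over precisions and profiles. With probability at least $1-\delta/2$, the profiles that actually occur satisfy
$$\sum_z(1+\Lambda_z^i)=O(2^iHZ\iota^2)\quad\text{for all }i.\tag{4}$$

Let $\bar n_t=\max\{n_t,1\}$ and $U_t=\mathbf 1\{z\text{ is visited in episode }t\}/\bar n_t(z)$. Then $\sum_tU_t\le2+\ln T$. Since $U_t\in[0,1]$, we have $\mathbb E[e^{-U_t}\mid\text{past}]\le e^{-\mathbb E[U_t\mid\text{past}]/2}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_t\mu^{\nu_t}(z)/\bar n_t(z)=O(\iota)\quad\text{for all }z.$$
Put $w_t^i(z)=(1+\Lambda_z^i)/\bar n_t(z)$ and $W_t=\sum_i2^{-i}\sum_z\mu^{\nu_t}(z)w_t^i(z)$. Combining the last display with (4) gives
$$\sum_tW_t=O(HZ\iota^4).\tag{5}$$

**Total variance.** Fix $t$ and drop it from $y^i$, $V^i$ and $w^i$. Let $\pi$ be any policy with $\mu^\pi\le c\mu^{\nu_t}$. Define
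$$e^i(z)=(\widehat P_{z,n_t(z)}-P_z)y^i,\qquad X_\pi=\sum_{i,z}\mu^\pi(z)|e^i(z)|.$$
The residual of $\widehat f_t$ at $z$ is $\sum_ie^i(z)$. Let $\phi^i(z)=V_h^i(x)-P_z(r+V_{h+1}^i)$. Since $V^i_h(x)\ge\widehat P_{z,n_t^i(z)}(r+V_{h+1}^i)$, we have
$$\phi^i(z)\ge-2\gamma_i-\sum_j|e^j(z)|.$$
By telescoping, $\sum_z\mu^\pi(z)\phi^i(z)=V_1^i(x_1)-J(\pi)\le1$. Together these give
$$\sum_z\mu^\pi(z)|\phi^i(z)|\le5+2X_\pi.$$

Consider an adapted process with $|Y_h|\le\sigma$. Let $m_h$ be the mean of $Y_{h+1}$ given the history through $(x_h,a_h)$. Telescoping the squares gives
$$\sum_h\mathbb E[Y_{h+1}^2-m_h^2]\le\sigma^2+2\sigma\sum_h\mathbb E|Y_h-m_h|.$$
For $i=0$, apply this under $\pi$ to $Y_h=\sum_{h'<h}r_{h'}+V_h^0(x_h)$, for which $Y_h-m_h=\phi^0$. For $i\ge1$, apply it to $Y_h=(V_h^i-V_h^{i-1})(x_h)$, for which $Y_h-m_h=\phi^i-\phi^{i-1}$. In both cases,
$$\sum_z\mu^\pi(z)\operatorname{Var}_z(y^i)=O\big(2^{-i}(1+X_\pi)\big).\tag{6}$$

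**Bounding the gap.** By (3), $|e^i|\le\sqrt{2\operatorname{Var}_z(y^i)w^i}+2\sigma_iw^i$. This also holds at unvisited $z$, where $|e^i|\le\sigma_i$ and $w^i\ge1$. Put $q=c(I+1)W_t$. Cauchy–Schwarz and (6) give
$$X_\pi=O\big(\sqrt{(1+X_\pi)q}+q\big).$$
Hence $X_\pi=O(\sqrt q+q)$, and so $\min\{1,X_\pi\}=O(\sqrt q)$.

For any pair $(\pi',c)$ feasible in the definition of $\alpha_t$, Lemma 2 now yields
$$J(\pi')-J(\pi_t)\le\min\{1,X_{\pi'}+X_{\pi_t}\}=O\big(\sqrt{c\,\iota W_t}\big).$$
Thus $\alpha_t^2=O(\iota W_t)$, and (5) proves the first claim of Theorem 3.

**Doubling updates.** Let $n_t^0$ round each positive count down to a power of two. The algorithm now computes $V[n_t^0]$ exactly, so we use only $i=0$, with $e^0(z)=(\widehat P_{z,n_t^0(z)}-P_z)y^0$. Then $\phi^0\ge-|e^0|$, with no rounding term, and $n_t^0\ge n_t/2$. There are at most $\exp(O(Z\iota^2))$ profiles. The same steps give $\sum_tW_t=O(Z\iota^3)$ and $\alpha_t^2=O(W_t)$. ∎

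## D Supporting Technical Results

Versions of these lemmas appear in Jin et al. (2021), Dann et al. (2022) and Song et al. (2023). Lemma 4 goes back to Russo and Van Roy (2013). We include proofs to fix the constants.

**Lemma 2.** *For every bounded $f$ and every policy $\pi$,*
$$\sum_h\mathbb E_\pi\mathcal E_hf\le\max_af_1(x_1,a)-J(\pi),$$
*with equality for $\pi=\pi^f$.*

*Proof.* The left side equals $\sum_h\mathbb E_\pi[f_h(x_h,a_h)-r_h-\max_af_{h+1}(x_{h+1},a)]$. Bound $f_h(x_h,a_h)$ by $\max_af_h(x_h,a)$ and telescope. Under $\pi^f$ this bound is an equality. ∎

**Lemma 3.** *Under Assumption 1, (2) holds with probability at least $1-\delta$.*

*Proof.* Fix $h$ and a pair $(f_h,f_{h+1})$. In episode $\tau$, let $u_\tau\in[-1,1]$ be its residual at $(x_h,a_h)$ and let $y_\tau\in[0,2]$ be its regression target. The excess loss of $f_h$ over $\mathcal T_hf_{h+1}$ is
$$Y_\tau=u_\tau^2-2u_\tau\big(y_\tau-\mathcal T_hf_{h+1}(x_h,a_h)\big).$$
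Given the history through $(x_h,a_h)$, Hoeffding's lemma bounds the mean of $e^{-Y_\tau/4}$ by $e^{-u_\tau^2/8}\le1-u_\tau^2/9$. Hence
$$\exp\sum_{\tau<t}\Big(\tfrac19\mathbb E_{\nu_\tau}(\mathcal E_hf)^2-\tfrac14Y_\tau\Big)$$
is a supermartingale. Apply Ville's inequality and a union bound over the at most $\bar N^2$ pairs of cover centers at consecutive steps. With probability at least $1-\delta$, all such pairs and all $t$ satisfy
$$\sum_{\tau<t}\mathbb E_{\nu_\tau}(\mathcal E_hf)^2\le\tfrac94\sum_{\tau<t}Y_\tau+9\ln(\bar N^2/\delta).$$
By completeness, the fitted pair has $\sum_{\tau<t}Y_\tau\le0$. Moving to the nearest centers changes each $Y_\tau$ by at most $16/T$ and each squared residual by at most $4/T$. This adds at most $40$ in total. For a finite class, use the class itself as the cover, and the bound holds for every $t$. ∎

**Lemma 4.** *Let $\dim_{\rm BE}(\mathcal F',\Pi_{\mathcal F},\omega)\le d$, let $B\ge1$, and fix $h$. Suppose $f^1,\dots,f^n\in\mathcal F'$ and $\pi^1,\dots,\pi^n\in\Pi_{\mathcal F}$ satisfy $\sum_{i<j}(\mathbb E_{\pi^i}\mathcal E_hf^j)^2\le B$ for all $j$. Under Assumption 1,*
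$$\sum_j|\mathbb E_{\pi^j}\mathcal E_hf^j|\le n\omega+\sqrt{8Bdn}.$$

*Proof.* Each term is at most $1$. Fix $u\in[\omega,1]$ and process in order the indices $j$ whose term exceeds $u$. Place $j$ in the first bucket whose current members $i$ satisfy $\sum_i(\mathbb E_{\pi^i}\mathcal E_hf^j)^2\le u^2$.

At most $B/u^2$ buckets can reject $j$. Each bucket is a $u$-independent sequence and so has at most $d$ members. Hence at most $2Bd/u^2$ terms exceed $u$. The $i$-th largest term is therefore at most $\max\{\omega,\sqrt{2Bd/i}\}$. Summing over $i$ proves the lemma. ∎
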